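# How Large a Pilot Sample Is Needed to Learn Predictor Scales in Normal Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial least squares (PLS), principal component regression, ridge regression and predictor envelopes respect rotations of the predictors but depend on their scales. Cook and Su (2016) proposed estimating the scales and left open the case with fewer observations than predictors. We determine how much data the scales require in normal regressions with $p$ predictors, assuming no sparsity, envelope structure or eigenvalue conditions. The benchmark is the best orthogonally equivariant estimator, given the best scales and $n$ observations. To match it, scales are learned from a pilot sample of size $m$ and passed to an orthogonally equivariant estimator with $k$ new observations, $n\le k\le m$. Up to powers of $\log p$ and $1/\delta$, the benchmark can be matched within $\delta$ in every regression if and only if $m^4k\ge n^3p^2$. Thus about $\sqrt{np}$ observations are necessary and sufficient to learn scales nearly as good as the best ones. A single sample of about $n^{3/5}p^{2/5}$ observations gives scale invariant predictions that match the benchmark. The scaling rule is explicit but does not run in polynomial time.

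**Keywords:** Dimension reduction, Envelope model, High-dimensional regression, Partial least squares, Scale invariance.

## 1. Introduction

We study the regression

$$Y=\beta^TX+\varepsilon,\qquad Y\in\mathbb R^r,\quad X\in\mathbb R^p, \tag{1}$$

where $(X,Y)$ is jointly normal with mean zero and a positive definite covariance matrix, and $\varepsilon$ is independent of $X$. Nothing else is assumed about the distribution. The data matrices are $\mathbb X$ and $\mathbb Y$. The risk of an estimator $\hat\beta$ is its expected squared error in predicting a new response, summed over the $r$ coordinates and divided by $\operatorname{tr}\operatorname{var}(Y)$. The estimator $\hat\beta=0$ has risk 1.

### 1.1. Partial least squares and orthogonal equivariance

An estimator is *orthogonally equivariant* if $\hat\beta(\mathbb XO,\mathbb Y)=O^T\hat\beta(\mathbb X,\mathbb Y)$ for every orthogonal matrix $O$. The class contains PLS, principal component regression, ridge regression and the envelope estimator of Cook et al. (2013), including their cross validated versions. Taking $O$ to be the reflection that fixes the row space of $\mathbb X$ shows that the columns of $\hat\beta$ lie in that row space.

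For such estimators the scales can decide whether prediction is possible at all. Suppose that the predictors are independent with unit variances and that $Y$ is nearly $X_1$. The row space is then uniformly distributed, so $n$ observations explain on average at most a fraction $n/p$ of the variance (cf. Ng, 2004; Warmuth and Vishwanathan, 2005). If $X_1$ is magnified, a few observations suffice. Scaling to unit variances therefore carries no guarantee.

### 1.2. Scaled envelopes

Cook and Su (2016) treated the scales as parameters. Their scaled predictor envelope (SPE) model has a positive diagonal matrix $\Lambda$ for which $\operatorname{span}(\Lambda\beta)$ lies in a $u$-dimensional reducing subspace of $\operatorname{var}(\Lambda^{-1}X)$. We write $\Omega$ and $\Omega_0$ for the restrictions of this matrix to the subspace and its complement. They obtained the asymptotic cost of estimating $\Lambda$ with $p$ fixed, and asked for a scale invariant method when $p$ exceeds the sample size.

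There are then more scales than observations, and the first question is whether useful scales can be learned at all. We show that they can, and we find the required sample size up to logarithmic factors for any fixed tolerance.

### 1.3. Related work

High-dimensional theory for these estimators takes the scales as given. Chun and Keleş (2010) gave conditions under which PLS is inconsistent, and Cook and Forzani (2018, 2019) showed that it can succeed with $p\gg n$ in abundant regressions. Corrected spectral estimators can succeed when only the *squared* tail eigenvalues have a small sum (Dicker and Foster, 2013; Tsigler and Bartlett, 2023; Zhao, 2026). Ayme and Loureiro (2025) gave lower bounds for rotation invariant linear rules. Our benchmark includes all these methods, each in its most favorable scales.

The closest results on learning scales come from kernel learning. The bounds of Srebro and Ben-David (2006) and Cortes et al. (2010) concern predictors of bounded norm under normalized kernels, which amounts to controlling the *trace* of the scaled covariance matrix. They do not cover our benchmark, for which that trace can be much larger than $n$. Kelner et al. (2024) learn a rescaling for the lasso under sparsity and a structural assumption on $\operatorname{var}(X)$. We know of no earlier result giving the pilot size needed to learn scales without such assumptions.

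Section 2 states the results and Section 3 describes the scaling rule. The proofs are in the Supplement.

## 2. Learning the Scales

### 2.1. Formulation

To use an estimator *in the scales* $\Lambda$ is to apply it to $(\mathbb X\Lambda^{-1},\mathbb Y)$ and multiply the result by $\Lambda^{-1}$. Let $R_n^*$ be the infimum of the risk from $n$ observations, taken over all positive diagonal $\Lambda$ and all orthogonally equivariant estimators. The infimum is computed separately for each regression, so both the scales and the estimator may be tuned to the truth.

A *scaling rule* computes a positive diagonal matrix $\hat\Lambda$ from $m$ pilot observations on $(X,Y)$. It is *scale equivariant* if replacing $X$ by $DX$, with $D$ positive and diagonal, replaces $\hat\Lambda$ by $D\hat\Lambda$. A *two-stage procedure* then uses an orthogonally equivariant estimator, in the scales $\hat\Lambda$, on an independent main sample of size $k$. If the rule is scale equivariant, the predictions do not depend on the units of the predictors.

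We consider $k\le m$. When the main sample is the larger one, part of it can be moved to the pilot. Throughout, $p\ge3$, $0<\delta\le1/2$ and

$$\Gamma=(\delta^{-1}\log p)^{C_0},$$

where $C_0$ is a sufficiently large universal constant.

### 2.2. Sufficient sample sizes

**Proposition 2.1** *Suppose that $m\ge k\ge\Gamma n$ and*

$$m^4k\ge\Gamma\,n^3p^2 .$$

*There is a two-stage procedure with a scale equivariant rule, depending only on $n,m,k,p$ and $\delta$, whose risk is at most $R_n^*+\delta$ in every normal regression (1).*

The conditions do not involve the number of responses, the condition number of $\operatorname{var}(X)$ or the range of the best scales.

### 2.3. Necessary sample sizes

**Proposition 2.2** *Suppose that $m\ge k\ge n\ge6$ and*

$$m^4k\le n^3p^2/\Gamma .$$

*For every scaling rule, scale equivariant or not, there is a normal regression (1) with $r=1$ in which $R_n^*\le\delta$, while every two-stage procedure using that rule has risk at least $1-\delta$.*

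Below the boundary, then, the right scales give nearly perfect predictions and the learned scales give nearly useless ones. The bound $R_n^*\le\delta$ comes from a familiar method: one PLS component is computed from half of the data, and its slope is fitted on the other half.

### 2.4. Consequences

Substituting in the two propositions gives the two ends of the boundary.

**Corollary 2.3** *Let $6\le n\le p$, and consider two-stage procedures required to have risk at most $R_n^*+\delta$ in every normal regression, with $\delta<1/3$.*

*(a) Let $k=\lceil\Gamma n\rceil\le m$. Such a procedure exists if $m\ge\sqrt{np}$ and does not exist if $m\le\sqrt{np}/\Gamma$.*

*(b) Let $m=k\ge n$. Such a procedure exists if $m\ge\Gamma n^{3/5}p^{2/5}$ and does not exist if $m\le n^{3/5}p^{2/5}/\Gamma$.*

Part (a) concerns scales that are learned once and reused in small studies. Part (b) concerns a single study split in half. In both, the total sample size is smaller than $p$ once $p/n$ exceeds a power of $\delta^{-1}\log p$.

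**Corollary 2.4** *Under the normal SPE model with $u\ge1$, let*

$$n_0=\min\{p,\;u+\operatorname{tr}(\Omega_0^2)/\lambda_{\min}^2(\Omega)\}.$$

*There is a scale invariant predictor, using no parameter of the model other than $n_0$, whose risk is within $2\delta$ of that of the true $\beta$ when the total sample size is at least $\Gamma^2n_0^{3/5}p^{2/5}$.*

### 2.5. Origin of the exponents

The following informal account may help in reading the proofs. Without looking at the responses, one can choose weights that are usable with $k$ observations and that underweight only about $p\sqrt{n/k}$ predictors relative to the best scales. A pilot of size $m$ can repair the weights of about $m^2/n$ predictors. Equating these two numbers gives $m^4k=n^3p^2$.

## 3. Scaling Algorithm

### 3.1. Notation

We regard centered normal variables as vectors in a finite-dimensional space $\mathcal H$ with the covariance inner product. An observation is a standard normal vector $z\in\mathcal H$, at which the variable $x$ takes the value $\langle x,z\rangle$. Operators act on $r$-tuples coordinatewise, and squared norms are summed over coordinates. The projection onto $V^\perp$ is $Q_V$, and $Q_J$ is the case $V=\operatorname{span}(X_j:j\in J)$.

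We replace scales by weights $w_j=\lambda_j^{-2}$ and define

$$K_w=\sum_jw_j\,X_j\otimes X_j,\qquad \rho(K)=\sum_i\min\{\mu_i(K),1\}^2,$$

where the $\mu_i(K)$ are the eigenvalues of $K$ in decreasing order. A *sketch of size $M$* of $K$ is $\operatorname{span}(Kz_1,\dots,Kz_M)$, for independent observations $z_i$. Since $K_wz_i=\sum_jw_j\mathbb X_{ij}X_j$, an orthogonally equivariant estimator used with weights $w$ has its predictor in the sketch of $K_w$. Multiplying $w$ by a constant does not change the sketch.

Suppose that $V$ is spanned by known combinations of the predictors. From $M+\dim V$ observations, take $M$ orthonormal contrasts that are orthogonal to the observed values of $V$ and depend only on their span. By normality this gives $M$ independent observations on $(Q_VX,Q_VY)$, which we call *residual observations*. Sample covariance matrices are uncentered.

The letters $C,c$ denote sufficiently large and small universal constants, which may differ between occurrences. Sample sizes are rounded up. Put $\epsilon=c\delta$, $L=\lceil\log(p/\epsilon)\rceil$ and $N=\lceil C(n+L)/\epsilon^6\rceil$. The algorithm uses integers $s,t$ with

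$$N\le t\le s\le p,\qquad s^4t\ge N^3p^2. \tag{2}$$

Let $\hat\sigma_j^2(J)$ estimate the variance $\sigma_j^2(J)$ of $X_j$ given $(X_i:i\in J\setminus\{j\})$, using $CL$ residual observations. Each successive operation below uses a fresh batch of the pilot, and all candidates share the same batches.

### 3.2. The rule

**Step 1: balancing.** For each $J$ with $|J|\le4N$, start with $V=\operatorname{span}(X_j:j\in J)$, $w_j=8p/\hat\sigma_j^2(J)$ and $\theta=256p^4$. While $\theta>t$, do the following.

1. Take $t$ residual observations $\tilde X_1,\dots,\tilde X_t$ given $V$, and add the variables $\sum_jw_j\tilde X_{ij}X_j$ to $V$.
2. From two sets of $CLs$ residual observations given the new $V$, compute sample covariance matrices $S,S'$ of the variables $\sqrt{w_j}\,Q_VX_j$. Set $\psi_j=2(SS')_{jj}+\sqrt\theta\,S_{jj}/s$.
3. Halve each $w_j$ for which $\psi_j>\theta/(2p)$. Replace $\theta$ by $3\theta/4$.

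**Step 2: spreading.** Let $\bar s=\lceil CLs\rceil$, $h=\lceil CL\rceil$ and

$$\mathcal N_h=\{v\in h^{-1}\mathbb Z_{\ge0}^p:\|v\|_1\le\bar s\},\qquad \mathcal E(v)=\{(\sqrt{v_j}\,\alpha_j)_j:\|\alpha\|_2\le1\}.$$

For each $I$ with $|I|\le4N$ and each $v\in\mathcal N_h$, do the following.

1. Put $x_j=Q_IX_j/\{2\hat\sigma_j^2(I)\}^{1/2}$. Compute the sample covariance matrix $S_0$ of these variables from $CL\bar s$ residual observations.
2. Let $V$ be spanned by the variables $\sum_j\sqrt{v_j}\,\alpha_jx_j$, where $\alpha$ runs over $N$ leading eigenvectors of $\operatorname{diag}(v)^{1/2}S_0\operatorname{diag}(v)^{1/2}$. Compute sample covariance matrices $S,S'$ of the $Q_Vx_j$ from two sets of $CL^4\bar s$ residual observations.
3. Find $e'\ge0$ with $\|e'\|_1\le\bar s$ such that

$$\max_{b\in\mathcal E(v)}\ \min_{b'\in2\mathcal E(e')}\|S_0^{1/2}(b-b')\|_2\le5,\qquad \sum_{i,j}e'_ie'_jS_{ij}S'_{ij}\le CN/\epsilon . \tag{3}$$

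Take the lexicographically smallest solution, or $e'=0$ if there is none, and set $w'_j=e'_j/\{2\hat\sigma_j^2(I)\}$.

**Step 3: the list.** For each $(J,I,v)$ form the candidate $w+w'+w''$, where $w''_j=0$ for $j\notin I$ and

$$w''_j=16p\Big\{1+\sum_i(w_i+w'_i)\hat\sigma_i^2(\emptyset)\Big\}\Big/\hat\sigma_j^2(I),\qquad j\in I .$$

All candidates have positive weights. Since $|\mathcal N_h|\le(p+1)^{h\bar s}$, there are at most $e^B$ of them, where $B=CL^3s$.

**Step 4: selection.** Let $M_1=\lceil CLt/\epsilon^5\rceil$ and $G=\lceil4B/M_1\rceil$. For each candidate form $G$ independent sketches $V$ of size $M_1$. Estimate each $\|Q_VY\|$ by the root mean square of $CB/\epsilon^2$ residual observations. Select the candidate $\hat w$ whose largest estimate is smallest, and put $\hat\lambda_j=\hat w_j^{-1/2}$.

Only Step 4 uses the responses. Multiplying $X_j$ by $c_j>0$ divides all its weights by $c_j^2$ and leaves every decision unchanged, so the rule is scale equivariant.

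### 3.3. The second stage

Let $M_2=\lceil CM_1/\epsilon^4\rceil$. The first $M_2$ observations of the main sample form a sketch $V$ of $K_{\hat w}$, and the others are used for the least squares regression of $Y$ on $V$. This estimator is orthogonally equivariant in the scales $\hat\Lambda$.

## 4. Discussion

The number of scale parameters overstates their cost in prediction. There are $p-1$ of them, but about $\sqrt{np}$ observations determine them well enough to compete with any equivariant method that has $n$ observations and knows the best scales.

The results have several limits. They assume normality and an additive tolerance $\delta$, and we have not optimized the power in $\Gamma$. The search over $(J,I,v)$ is exponential, so we report no numerical experiments. Proposition 2.1 uses the estimator of Section 3.3, and we do not claim that SIMPLS can replace it. Proposition 2.2 concerns two-stage procedures. It does not cover methods that learn the scales and fit on the same observations, or that transform the predictors by nondiagonal matrices.

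Cook and Su (2016) also allow groups of predictors to share a scale. It would be useful to know whether $p$ can then be replaced by the number of groups.

## Supplement

We normalize $\|Y\|=1$. In Sections A–D, "with high probability" means outside an event of probability $C(\epsilon/p)^{10}$. We take at most $CpL^3$ such events at a time, so their total probability is at most $C\epsilon$. Each statement about a batch is conditional on the earlier batches.

### A. Preliminaries

Let $E_K$ be the spectral projection of $K\ge0$ for $[1,\infty)$. If $\rho(K)\le N$, then $KE_K$ has rank at most $N$ and $\|K-KE_K\|_F^2\le N$. The function $\rho$ is monotone, does not increase under compression, and satisfies $\rho(aK)\le a^2\rho(K)$ for $a\ge1$. The Eckart–Young theorem gives $\rho(K)=\min_T\{\operatorname{rank}T+\|K-T\|_F^2\}$. Hence

$$\rho(K+K')\le2\rho(K)+2\rho(K'),\qquad \rho(K)\le2\dim V+\|Q_VKQ_V\|_F^2 . \tag{4}$$

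Let $\mathcal U$ be the unit ball of $\mathcal H^r$ and define

$$\mathcal B(w)=K_w^{1/2}\mathcal U=\Big\{\sum_j\sqrt{w_j}\,X_j\alpha_j:\ \alpha_j\in\mathbb R^r,\ \sum_j\|\alpha_j\|^2\le1\Big\}.$$

Write $Z=(z_1,\dots,z_M)$. We use the following published results.

**(F1)** (Liaw et al., 2017.) If $T$ lies in the unit ball of $\mathcal H$, then with probability at least $1-2e^{-x^2}$,

$$\sup_{y\in T}\big|\|Z^Ty\|-\sqrt M\|y\|\big|\le C\Big(E\sup_{y\in T}|\langle z,y\rangle|+x\Big).$$

**(F2)** (Krahmer et al., 2014, Theorem 3.1, applied to $M^{-1/2}I_M\otimes F$, with Dudley's entropy bound.) Let $\mathcal F$ be a set of matrices with $\|F\|_F\le2$ and operator norm covering numbers $\mathsf N(\eta)$. If $M\ge C$ and $\int_0^\infty\{\log\mathsf N(\eta)\}^{1/2}d\eta\le c\sqrt M$, then with probability at least $1-2e^{-cM}$,

$$\sup_{F\in\mathcal F}\big|\|FZ\|_F^2/M-\|F\|_F^2\big|\le1/4 .$$

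**(F3)** (Tropp, 2015, Theorem 6.1.1.) Let the $F_i$ be independent centered matrices with at most $p$ rows and columns and with $\|F_i\|\le b$. If $\|\sum EF_iF_i^T\|$ and $\|\sum EF_i^TF_i\|$ are at most $\sigma^2$, then $E\|\sum F_i\|\le C(\sigma\sqrt{\log p}+b\log p)$.

**(F4)** (Dereziński et al., 2020.) For weights $d\ge0$ and $\lambda>0$, a determinantal random set $J$ satisfies $E|J|=\operatorname{tr}\{K_d(K_d+\lambda)^{-1}\}$ and $E\operatorname{tr}(Q_JK_d)=\lambda E|J|$.

The first lemma says that a sketch captures the eigenvalues above the level where $\rho$ is comparable to the sketch size, and little else. Part (ii) is a range finder bound of the kind in Halko et al. (2011).

**Lemma A.1** *Let $V$ be a sketch of size $M$ of $K\ge0$, and let $D\ge1$.*

*(i) If $\rho(K)\ge D$, then $\|Q_VY\|\ge\|Y-E_KY\|-C\sqrt{M/D}$ with probability at least $1-3e^{-M}$.*

*(ii) If $\rho(K)\le D$ and $M\ge CD$, then $\|Q_VK\|\le C\sqrt{D/M}$ with probability at least $1-2e^{-cM}$.*

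*Proof.* (i) We may assume $D\ge CM$. Let $\bar K=\min(K,1)$. Bernstein's inequality on a net of the unit sphere of $\mathbb R^M$ gives

$$\|Z^T\bar K^2Z-\rho(K)I_M\|\le C\{\sqrt{M\rho(K)}+M\}$$

with probability at least $1-2e^{-M}$. On this event $Z^TK^2Z\ge(D/2)I_M$.

Put $Y_0=Y-E_KY$. Since $\|KY_0\|\le\|Y_0\|$, Gaussian concentration gives $\|Z^TKY_0\|_F\le3\sqrt M\|Y_0\|$ with probability at least $1-e^{-M}$. Write $Y-Q_VY=KZ\alpha$. Its norm is at most 1, so $\|\alpha\|_F^2\le2/D$. Therefore

$$\|Y_0\|\,\|Q_VY\|\ge\langle Y_0,Y-KZ\alpha\rangle\ge\|Y_0\|^2-C\sqrt{M/D}\,\|Y_0\| .$$

(ii) Let $\eta=C\sqrt{D/M}\le1$, and let $T$ consist of the unit vectors $Kx$ with $\|x\|\le1/\eta$. For $y\in T$,

$$|\langle z,y\rangle|\le\|E_Kz\|+\|(K-KE_K)z\|/\eta ,$$

and the right side has mean at most $2\sqrt D/\eta\le c\sqrt M$. By (F1), with the stated probability $Z^Ty\ne0$ on $T$. If a unit vector $x\perp V$ had $\|Kx\|\ge\eta$, then $y=Kx/\|Kx\|$ would lie in $T$ and satisfy $Z^Ty=0$. ∎

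**Lemma A.2** *If $\rho(K_d)\le N$ and $d$ has at most $p'$ nonzero entries, then some $J$ has $|J|\le4N$ and $\operatorname{tr}(Q_JK_d)\le4\sqrt{Np'}$.*

*Proof.* Apply (F4) with $\lambda=\sqrt{p'/N}$. The eigenvalues below 1 sum to at most $\sqrt{Np'}$, so $E|J|\le2N$. Hence $E\{|J|+\operatorname{tr}(Q_JK_d)/\lambda\}\le4N$. ∎

### B. Balancing

Step 1 is a one-sided relative of Sinkhorn's (1964) scaling, applied to squared partial covariances.

**Lemma B.1** *Assume (2), and fix $d$ with $\rho(K_d)\le N$. There is a set $J$ for which, with probability at least $1-C\epsilon$, the output of Step 1 satisfies*

$$\rho(K_w)\le CLt,\qquad |\{j:d_j>w_j\}|\le CLs^2/N .$$

*Proof.* Take $J$ from Lemma A.2 with $p'=p$. With high probability each $\hat\sigma_j^2(J)$ is within a factor 2 of $\sigma_j^2(J)$. For $j\notin J$ we have $d_j\sigma_j^2(J)\le4p$, so initially $w_j\ge d_j$. Also $\operatorname{tr}(Q_JK_w)\le16p^2$, so initially

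$$\|Q_VK_wQ_V\|_F^2\le\theta . \tag{5}$$

We show that each round preserves (5) and pushes at most $Cs^2/N$ weights below $d$. There are at most $CL$ rounds and $|J|\le4N\le4s^2/N$, so the lemma will follow from (4).

*The enlarged subspace.* The first operation of a round adds to $V$ a sketch of size $t$ of $Q_VK_wQ_V$. With the new $V$, put

$$y_j=\sqrt{w_j}\,Q_VX_j,\qquad A=\sum_jy_j\otimes y_j,\qquad \ell_j=\langle y_j,Ay_j\rangle .$$

Apply Lemma A.1(ii), with $D=1$, to the previous operator divided by $\sqrt\theta$. Since $t\ge CL$, with high probability

$$\sum_j\ell_j=\|A\|_F^2\le\theta,\qquad \|A\|^2\le C\theta/t . \tag{6}$$

*The scores.* Let $M=CLs$ be the size of each of the two samples. If $y_j=0$ then $\psi_j=0$. Otherwise $(SS')_{jj}=\langle\hat y,A\hat y'\rangle$, where $\hat y=M^{-1}\sum_i\langle y_j,z_i\rangle z_i$ and $\hat y'$ is an independent copy. We can write

$$\hat y=\chi y_j+\|y_j\|\sqrt{\chi/M}\,g,$$

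where $\chi=S_{jj}/\|y_j\|^2\sim\chi^2_M/M$, and $g$ is standard normal on $y_j^\perp$ and independent of $\chi$.

With high probability $\chi$ and $\chi'$ are within $1/10$ of 1, both $|\langle Ay_j,g\rangle|$ and $|\langle Ay_j,g'\rangle|$ are at most $C\sqrt L\|Ay_j\|$, and $|\langle g,Ag'\rangle|\le CL\sqrt\theta$. Put $a_j=\sqrt\theta\|y_j\|^2$. Since $\|Ay_j\|^2\le\sqrt\theta\,\ell_j$,

$$|(SS')_{jj}-\ell_j|\le\frac{\ell_j}4+C\sqrt{\frac{L\ell_ja_j}M}+\frac{CLa_j}M\le\frac{\ell_j}2+\frac{a_j}{4s}.$$

Consequently, for all $j$,

$$\ell_j\le\psi_j\le3\ell_j+2\sqrt\theta\,\|y_j\|^2/s . \tag{7}$$

*Progress.* Let $A'$ be $A$ after the halving. Since $0\le A'\le A$, (6) and (7) give

$$\|A'\|_F^2\le\operatorname{tr}(A'A)=\tfrac12\sum_j\ell_j+\tfrac12\sum_{j\text{ not halved}}\ell_j\le\tfrac34\theta .$$

Thus (5) is preserved.

*Losses.* Let $U$ be the set of $j$ whose weight passes in this round from at least $d_j$ to below $d_j$. Before the halving $w_j<2d_j$ on $U$. So $A_U=\sum_{j\in U}y_j\otimes y_j$ satisfies $\rho(A_U)\le4N$, as well as $A_U\le A$ and $\operatorname{rank}A_U\le|U|$. Splitting its spectrum at 1 gives

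$$\sum_{j\in U}\ell_j=\operatorname{tr}(A_UA)\le4N\|A\|^2+2\sqrt{N\theta},\qquad \sum_{j\in U}\|y_j\|^2\le2\sqrt{N\theta}+2\sqrt{N|U|}.$$

Every $j\in U$ has $\psi_j>\theta/(2p)$. Sum (7) over $U$, and use (6), $\theta>t$ and $N\le t\le s$:

$$|U|\le Cp\Big\{\frac Nt+\sqrt{\frac N\theta}+\frac{\sqrt N}s+\frac1s\sqrt{\frac{N|U|}\theta}\Big\}\le Cp\sqrt{\frac Nt}\Big(1+\frac{\sqrt{|U|}}s\Big).$$

By (2), $p\sqrt{N/t}\le s^2/N$. Solving for $|U|$ gives $|U|\le Cs^2/N$. ∎

### C. Spreading

The underweighted set may be too large to enumerate. A much smaller subsample $v$ has nearly the same large eigenvalues, but its value of $\rho$ may be too large. Step 2 enumerates $v$ and then spreads its weight over more predictors. The next lemma is Maurey's sampling argument in operator norm, as in Rudelson and Vershynin (2008).

**Lemma C.1** *Let $e\ge0$ and $\|e\|_1\le\bar s$. Suppose that $\|x_j\|,\|y_j\|\le2$ and that $\sum e_jx_j\otimes x_j$ and $\sum e_jy_j\otimes y_j$ have norm at most 4. For each integer $h\ge L$, some $v\in\mathcal N_h$ satisfies*

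$$\Big\|\sum_j(v_j-e_j)\,y_j\otimes x_j\Big\|\le C\sqrt{L/h}.$$

*Proof.* Make $h\bar s$ independent draws, each giving index $j$ with probability $e_j/\bar s$ and no index otherwise. Let $hv_j$ count the draws of $j$. Apply (F3) on the spans of the $x_j$ and the $y_j$, with $b\le C/h$ and $\sigma^2\le C/h$. ∎

For vectors $x_j$ write $A_e=\sum_je_jx_j\otimes x_j$. Suppose that $\|x_j\|\le1$ and that $S_0$ is their sample covariance matrix from at least $CL\bar s$ observations. Applying (F1) to the convex hull of the $\pm x_j$ shows that, with high probability,

$$\Big|\,\|S_0^{1/2}b\|_2-\Big\|\sum_jb_jx_j\Big\|\,\Big|\le\|b\|_1/\sqrt{\bar s}\qquad\text{for all }b\in\mathbb R^p. \tag{8}$$

Note that $\|b\|_1\le\sqrt{\bar s}$ when $b\in\mathcal E(e)$ and $\|e\|_1\le\bar s$.

**Lemma C.2** *Let $\|x_j\|\le1$, and let $S,S'$ be independent sample covariance matrices of the $x_j$, each from $M\ge CL^4\bar s$ observations. With high probability, every $e\ge0$ with $\|e\|_1\le\bar s$ satisfies*

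$$\|A_e\|_F^2\le1+2\sum_{i,j}e_ie_jS_{ij}S'_{ij}.$$

*Proof.* The double sum equals $\|Z^TA_eZ'\|_F^2/M^2$. By homogeneity it suffices to bound it below by $1/2$ on

$$\mathcal D=\{e\ge0:\|e\|_1\le\bar s,\ \|A_e\|_F=1\}.$$

Let the $y_j$ satisfy the conditions of Lemma C.1 for all $e\in\mathcal D$, and put $F_e=\sum_je_jy_j\otimes x_j$. For $0<\eta\le8$, that lemma and a volume bound for the $\ell_1$ ball show that $\{F_e:e\in\mathcal D\}$ has

$$\log\mathsf N(\eta)\le\min\{CL^2\bar s/\eta^2,\ p\log(1+C\bar s/\eta)\}.$$

Use the second bound below $\eta=1/p$ and the first above it. The entropy integral is then at most $CL^2\sqrt{\bar s}\le c\sqrt M$.

First take $y_j=x_j$. By (F2), $\|Z^TA_e\|_F^2/M\in[3/4,5/4]$ on $\mathcal D$. Next condition on $Z$ and take $y_j=Z^Tx_j/\sqrt M$. These vectors satisfy the conditions by (8), applied to $S$, and now $F_e=Z^TA_e/\sqrt M$. A second application of (F2) gives $\|F_eZ'\|_F^2/M\ge1/2$ on $\mathcal D$. ∎

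**Lemma C.3** *Fix $d$ with $\rho(K_d)\le N$ and at most $CLs^2/N$ nonzero entries. There is a set $I$ such that, with probability at least $1-C\epsilon$, the output of Step 2 for some $v$ satisfies*

$$\rho(K_{w'})\le CN/\epsilon,\qquad Q_I\mathcal B(d)\subseteq C\,Q_I\mathcal B(w')+C\,\mathcal U .$$

*Proof.* Take $I$ from Lemma A.2. With high probability the variance estimates are correct within a factor 2, so $\|x_j\|\le1$. Put $e_j=2\hat\sigma_j^2(I)d_j$ for $j\notin I$ and $e_j=0$ on $I$. Then

$$A_e=Q_IK_dQ_I,\qquad \rho(A_e)\le N,\qquad \|e\|_1\le4\operatorname{tr}(Q_IK_d)\le\bar s .$$

Apply Lemma C.1 with both families equal to $(A_e+1)^{-1/2}x_j$. It gives a $v\in\mathcal N_h$, determined before $S_0,S,S'$ are observed, with

$$\tfrac12(A_e+1)\le A_v+1\le2(A_e+1). \tag{9}$$

*The vector $e$ is feasible.* By (9), for each $b\in\mathcal E(v)$ there is a $b'\in2\mathcal E(e)$ with $\|\sum(b_j-b'_j)x_j\|\le2$. By (8) the corresponding sample norm is at most 5. This is the first constraint in (3).

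For the second, $\mu_{N+1}(A_e)\le1$, so $\mu_{N+1}(A_v)\le3$. On $\mathcal E(v)$ the sample and population norms differ by at most 1. By the min-max principle, the $(N+1)$st eigenvalue of $\operatorname{diag}(v)^{1/2}S_0\operatorname{diag}(v)^{1/2}$ is at most $(\sqrt3+1)^2$. Hence $\|\sum\sqrt{v_j}\alpha_jx_j\|\le4$ for every unit $\alpha$ orthogonal to the $N$ chosen eigenvectors. This gives $\|Q_VA_vQ_V\|\le16$ and, by (9), $\|Q_VA_eQ_V\|\le34$. Thus

$$E\sum_{i,j}e_ie_jS_{ij}S'_{ij}=\|Q_VA_eQ_V\|_F^2\le34^2N .$$

The sum is nonnegative, so by Markov's inequality $e$ meets the second constraint with probability at least $1-\epsilon$.

*Every feasible $e'$ works.* Lemma C.2, applied to the $Q_Vx_j$, gives $\|Q_VA_{e'}Q_V\|_F^2\le CN/\epsilon$. Since $A_{e'}=Q_IK_{w'}Q_I$, (4) gives $\rho(K_{w'})\le CN/\epsilon$.

By (3) and (8), each $b\in\mathcal E(v)$ has a $b'\in2\mathcal E(e')$ with $\|\sum(b_j-b'_j)x_j\|\le8$. Taking support functions gives $\|A_v^{1/2}x\|\le2\|A_{e'}^{1/2}x\|+8\|x\|$ for all $x\in\mathcal H$. With (9) this yields $A_e\le C(A_{e'}+1)$. Therefore $A_e^{1/2}=A_{e'}^{1/2}T_1+T_2$ for operators $T_1,T_2$ of norm at most $C$, which proves the inclusion. ∎

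### D. Proofs of Proposition 2.1 and Corollary 2.4

*Sample sizes.* For a suitable $\Gamma_1=(L/\epsilon)^C$, the rule uses at most $\Gamma_1s$ observations, and $CM_2/\epsilon\le\Gamma_1t$. Take $t=\lfloor k/\Gamma_1\rfloor$ and $s=\min\{p,\lfloor m/\Gamma_1\rfloor\}$.

Given a subspace $V$ of dimension $D$, least squares on $M>D+1$ new normal observations has risk

$$\|Q_VY\|^2\{1+D/(M-D-1)\}. \tag{10}$$

It therefore suffices to prove $E\|Q_VY\|^2\le R_n^*+C\epsilon$ for the sketch of Section 3.3. Since $\|Q_VY\|\le1$, events of probability $C\epsilon$ can be ignored.

If $M_1/\epsilon^2\ge p$, that sketch spans all the predictors whatever the scales. The bound then holds with the sample standard deviations as the rule. So assume $M_1/\epsilon^2<p$. Then $t<p$, and the hypotheses of the proposition imply (2) when $C_0$ is large.

*The benchmark.* Choose weights $d$ and an orthogonally equivariant estimator with risk at most $R_n^*+\epsilon^2$. Multiply $d$ by a constant so that $\rho(K_d)=\epsilon^4N$, and put $f=E_{K_d}Y\in\mathcal B(d)$. The estimator's predictor lies in a sketch of $K_d$, which we may enlarge to size $n+CL$. Lemma A.1(i) gives

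$$\|Y-f\|\le\sqrt{R_n^*}+C\epsilon . \tag{11}$$

Now replace $d$ by $d/\epsilon^2$. Then $\rho(K_d)\le N$, $f\in\epsilon\mathcal B(d)$ and $\|f\|\le1$.

*A good candidate.* Apply Lemma B.1 to $d$. Let $d'$ equal $d$ where $d_j>w_j$ and be zero elsewhere, so that $\mathcal B(d)\subseteq\mathcal B(w)+\mathcal B(d')$. Step 2 uses fresh data, so Lemma C.3 applies to $d'$. For $\epsilon$ small we obtain

$$f=f_1+f_2+f_3,\qquad f_1\in\mathcal B(w+w'),\quad f_2=\sum_{j\in I}X_j\alpha_j,\quad \|f_3\|\le C\epsilon\le1 .$$

Hence $\|f_2\|^2\le8+2\operatorname{tr}K_{w+w'}$. Also $\|\alpha_j\|^2\sigma_j^2(I)\le\|f_2\|^2$ for $j\in I$. When the variance estimates are correct within a factor 2, the definition of $w''$ gives $\sum_{j\in I}\|\alpha_j\|^2/w''_j\le1$, that is, $f_2\in\mathcal B(w'')$.

The candidate $w^*=w+w'+w''$ therefore has $f_1+f_2\in2\mathcal B(w^*)$. By (4), $\rho(K_{w^*})\le CLt/\epsilon$. By Lemma A.1(ii), each of its $G$ sketches satisfies

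$$\|Q_VK_{w^*}^{1/2}\|\le\|Q_VK_{w^*}\|^{1/2}\le C\epsilon$$

with high probability, and hence

$$\|Q_VY\|\le\|Y-f\|+C\epsilon . \tag{12}$$

*Selection.* By Gaussian concentration and a union bound, all $Ge^B$ estimates in Step 4 are within $\epsilon$ of their targets with high probability. So (12), with a larger constant, holds for every sketch of the selected candidate.

Normalize each candidate so that $\rho=M_1/\epsilon^2$, which is possible because this number is below $p$. For a given candidate, all $G$ sketches violate Lemma A.1(i) with probability at most $(3e^{-M_1})^G\le e^{-2B}$. Outside an event of probability $e^{-B}$, every candidate thus has a sketch that obeys the lemma. For the normalized selected operator $\hat K$ this gives

$$\|Y-E_{\hat K}Y\|\le\|Y-f\|+C\epsilon .$$

*The main sample.* We have $E_{\hat K}Y\in\hat K\mathcal U$. By Lemma A.1(ii), the sketch of size $M_2$ has $\|Q_V\hat K\|\le C\epsilon$ with high probability. With (11), this gives $\|Q_VY\|\le\sqrt{R_n^*}+C\epsilon$. Since $R_n^*\le1$ and $\epsilon=c\delta$, Proposition 2.1 follows. ∎

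For Corollary 2.4, take $d_j=\lambda_j^{-2}/\lambda_{\min}(\Omega)$. Then $\rho(K_d)\le n_0$. The coordinates of $\beta^TX$ lie in the range of $E_{K_d}$, so $\beta^TX\in K_d\,\mathcal U$. Apply Lemma A.1(ii) with $M=Cn_0/\delta$, and then (10). They show that $R_n^*$ is within $\delta$ of the risk of $\beta$ for $n=\lceil Cn_0/\delta^2\rceil$. Now split the sample in half and apply Proposition 2.1 with this $n$. ∎

### E. Proof of Proposition 2.2

We use rare and weak loadings, in the manner of Donoho and Jin (2009), and add block factors that positive weights cannot cancel.

*Construction.* In this section put $\gamma=c\delta^2$, $L=\log(p/\gamma)$ and

$$a^2=\frac{\gamma^3}{Lm},\qquad \kappa=\frac1{\gamma a^4n},\qquad \pi=\frac\kappa p,\qquad D=\Big\lceil\frac k{\gamma^2}\Big\rceil .$$

Both $\pi^2$ and $a^4\kappa^3D/p^2$ are at most $2L^4\gamma^{-17}m^4k/(n^3p^2)$. So for $C_0$ large the hypothesis gives

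$$\pi\le\tfrac12,\qquad a^2\pi\sqrt{\kappa D}\le\gamma . \tag{13}$$

Since $n\le k\le m$, we also have $a^2n\le1$, $a^2D\le2\gamma$ and $D<\kappa$.

Let $g=\lfloor1/\pi\rfloor$. Divide the predictors into $\nu=\lceil p/g\rceil$ nonempty blocks of size at most $g$, so that $\kappa\le\nu\le3\kappa$. Let $l(j)$ be the block of $j$ and set

$$X_j=a\xi_jY+F_{l(j)}+\zeta_j,$$

where $Y$, the $F_l$ and the $\zeta_j$ are independent standard normal variables. Each $\xi\in\{-1,0,1\}^p$ defines a regression of the form (1). We draw the $\xi_j$ independently, with $P(\xi_j=1)=P(\xi_j=-1)=\pi/2$.

*The benchmark succeeds.* Give weight 1 to $T=\{j:\xi_j\ne0\}$ and let the other weights tend to zero. The first PLS direction from $n_1=\lfloor n/2\rfloor$ observations then tends to

$$b=\mathbb X_T^T\mathbb Y/\|\mathbb Y\|^2=a\xi_T+\eta .$$

Given $\xi$, the vector $\eta$ has mean zero and covariance $\Sigma_T/(n_1-2)\le7\Sigma_T/n$, where $\Sigma_T=\operatorname{var}(X_T\mid Y)$. Averaging over $\xi$,

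$$\operatorname{var}|T|\le\kappa,\qquad E\,\xi_T^T\Sigma_T\xi_T=2\kappa,\qquad E\|\Sigma_T\|_F^2\le4\kappa+pg\pi^2\le5\kappa .$$

It follows that

$$E\Big\|Y-\frac{b^TX_T}{a^2\kappa}\Big\|^2\le\frac1\kappa+\frac{14}{a^2\kappa n}+\frac2{a^2\kappa}+\frac{35}{a^4\kappa n}\le52\gamma .$$

The corresponding expectation with small positive weights off $T$ converges to this one. By (10), fitting the slope on the remaining $n-n_1\ge3$ observations at most doubles the bound. The resulting estimator is orthogonally equivariant, so

$$E_\xi R_n^*\le C\gamma . \tag{14}$$

*The pilot does not locate $T$.* Reveal the pilot values of the block factors as well. The $\xi_j$ are then independent a posteriori. The likelihood ratio of $\xi_j=\pm1$ to $\xi_j=0$ is $\exp(\pm H_j-a^2\|\mathbb Y\|^2/2)$, where

$$H_j=a\sum_{i=1}^mY_i(X_{ij}-F_{i,l(j)})=a^2\xi_j\|\mathbb Y\|^2+a\|\mathbb Y\|\,\omega_j$$

and the $\omega_j$ are standard normal.

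With probability at least $1-2\gamma$, we have $\|\mathbb Y\|^2\le m/\gamma$ and $\max_j\omega_j^2\le CL$. Hence the observable event $\mathcal G=\{\max_j|H_j|\le1\}$ has probability at least $1-2\gamma$. On $\mathcal G$,

$$P(\xi_j\ne0\mid\text{pilot and factors})\le\frac{e\pi}{1-\pi}\le6\pi\qquad\text{for all }j. \tag{15}$$

*The learned scales fail.* Let $w$ be the weights produced by the rule, and let $\tau_l$ be their total in block $l$. Since $D<\nu$, we can normalize $w$ so that $\sum_l\min(\tau_l,1)^2=D$. The compression of $K=K_w$ to $\operatorname{span}(F_1,\dots,F_\nu)$ is $\operatorname{diag}(\tau_l)$, so $\rho(K)\ge D$.

Call $j$ heavy if $\tau_{l(j)}\ge1$ and light otherwise. There are at most $gD$ heavy predictors, and the light weights sum to at most $\sqrt{\nu D}$. Put

$$Y'=Y-a\sum_{j\text{ heavy}}\xi_j\zeta_j .$$

Then $\langle Y',X_j\rangle$ is zero for heavy $j$ and equals $a\xi_j$ for light $j$. Since $E_K\le K$,

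$$\|E_KY\|^2\le2\|Y-Y'\|^2+2\langle Y',KY'\rangle=2a^2\Big(\sum_{j\text{ heavy}}\xi_j^2+\sum_{j\text{ light}}w_j\xi_j^2\Big).$$

The normalized weights are functions of the pilot. By (13) and (15), on $\mathcal G$ the posterior mean of the right side is at most

$$12a^2\pi(gD+\sqrt{\nu D})\le C\gamma .$$

As $\|E_KY\|\le1$ always, we conclude that $E\|E_KY\|\le C\sqrt\gamma$.

Let $V$ be the sketch of $K$ formed by the main sample. Enlarge it to size $\lceil k/\gamma\rceil$ and apply Lemma A.1(i). With probability at least $1-3e^{-1/\gamma}$,

$$\|Q_VY\|\ge1-\|E_KY\|-C\sqrt\gamma .$$

Together with (14), this gives

$$E_\xi\big\{R_n^*+E(1-\|Q_VY\|^2\mid\xi)\big\}\le C\sqrt\gamma\le\delta .$$

Both terms are nonnegative, so for some $\xi$ each is at most $\delta$. Every orthogonally equivariant second stage has its predictor in $V$. In this regression its risk is therefore at least $E(\|Q_VY\|^2\mid\xi)\ge1-\delta$. ∎
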